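# A (7/3 + ε)-approximation for continuous k-median in ℓ∞

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuous $k$-median, centers may be placed anywhere in the ambient space. Restricting them to the clients loses a factor of two, which leads to the known ratio $2+4/e+\varepsilon\approx3.47$. Ratios below $2$ are NP-hard in $\ell_\infty$.

For every fixed $\varepsilon>0$, we give a randomized polynomial-time $(7/3+\varepsilon)$-approximation for rational points in $\ell_\infty$ of arbitrary dimension. In an arbitrary metric space, the same method uses only the rational client distances and selects at most $k$ clients whose cost is within $3+\varepsilon$ of the unrestricted optimum. Both algorithms always respect the budget and meet their cost bounds with high probability. We also show that, for some $\varepsilon_0>0$, it is NP-hard to find $k$ clients within $2+\varepsilon_0$ of the unrestricted optimum, although $k$ clients within factor $2$ always exist.

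## 1 Introduction

Continuous $k$-median asks for a few points of an ambient metric space that serve a finite set $D$ of $n$ clients. For a nonempty set $S$ of points, put
$$\operatorname{cost}(S)=\sum_{p\in D}d(p,S),\qquad d(p,S)=\min_{x\in S}d(p,x).$$
The task is to minimize this cost subject to $|S|\le k$. No list of candidate facilities is supplied. The space $\ell_\infty$ is the universal case: every finite metric embeds in it, and no other space containing the same clients offers cheaper centers.

The standard approach uses the clients as candidates and runs a discrete algorithm, so the two losses multiply. This paper avoids that product with two tools. The first is a minimum-cut procedure that competes with every possible center when clients bid for a new one. The second controls the number of centers opened by a greedy process that has only this approximate procedure at its disposal.

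### 1.1 Centers without a candidate list

**Theorem 1.1 (Free centers).** Fix $\varepsilon>0$. There is a randomized polynomial-time algorithm that, given $k$ and $n$ rational points in $\ell_\infty$ of any dimension, always returns at most $k$ points. With probability at least $1-2^{-n}$, their cost is at most $7/3+\varepsilon$ times the continuous optimum.

Every constant ratio below $2$ is NP-hard for this problem [9]. We do not determine the threshold. Theorem 1.1 narrows its range from $[2,\,2+4/e]$ to $[2,\,7/3]$.

### 1.2 Centers chosen among the clients

In some spaces, such as strings under edit distance, it is difficult to construct useful new points. The next result needs no access to the ambient space.

**Theorem 1.2 (Client centers).** Fix $\varepsilon>0$. There is a randomized polynomial-time algorithm that, given $k$ and a rational metric on $n$ clients, always returns at most $k$ clients. With probability at least $1-2^{-n}$, their cost is at most $3+\varepsilon$ times the cost of any $k$ points in any metric space containing $D$.

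Moving each center to its nearest client shows that a solution with factor $2$ exists. Finding one is hard.

**Theorem 1.3 (Hardness above two).** There is an absolute $\varepsilon_0>0$ such that, unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm achieves the guarantee of Theorem 1.2 with factor $2+\varepsilon_0$. The same holds for randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Theorem 1.3 concerns outputs restricted to the clients. It does not raise the lower bound for free centers.

### 1.3 Earlier work and the origin of the methods

With specified candidates, $k$-median admits a $(2+\varepsilon)$-approximation [8], a ratio strictly below $2$ [13], and the optimal ratio $1+2/e+\varepsilon$ [14]. Doubling the last gives the best previous continuous guarantee known to us.

Cohen-Addad, Karthik and Lee [9] proved the continuous hardness factor $2$ and gave parameterized algorithms. Chakrabarty, Negahbani and Sarkar [6] asked whether the discretization loss must multiply the discrete loss. They improved on that product for other objectives, including uniform-cost facility location. Theorems 1.1 and 1.2 answer their question negatively for $k$-median. Even when the candidates are exactly the clients, the discrete problem is hard below $1.631$ under the Unique Games Conjecture [4], and twice this value exceeds both of our ratios.

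Our starting point is the analysis in [13]. It examines a comparison cluster through the no-overbidding inequalities of one execution and the triangle inequality. This suggests that the comparison center need not be available to the algorithm, provided that a weaker no-overbidding inequality can be certified for it.

Several ingredients come from earlier work:

- The greedy process is a variant of that of Jain et al. [11].
- The combination of logarithmic surplus with an algorithm for sensitive instances is due to Cohen-Addad et al. [8]. So are the gradual introduction of free copies and the use of a distance discount to pay for discrete time. Section 4 adapts their merging procedure, which has an antecedent in [1], to an approximate oracle.
- The normalization in Section 2 and the anchoring, sampling and removal steps in Section 7 adapt [8, 13]. See [7] for related recovery arguments for $k$-means, and [3] for color coding.
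- Doubling variables to obtain a cut problem goes back to Nemhauser and Trotter [12] and Hochbaum et al. [10].

The main new steps are the bid guarantee of Lemma 3.1 and the cluster inequality of Lemma 5.3. We prove all the adapted statements that we use.

### 1.4 Proof overview

A center is a vector of distances to the clients satisfying $x(p)+x(q)\ge d(p,q)$. Finding the center that attracts the largest total bid therefore contains a clique problem. Section 3 instead optimizes over two vectors with $u_p+v_q\ge d(p,q)$ and returns their average. The resulting guarantee retains every bid that is at least twice the distance from the comparison center to its nearest client.

Section 4 runs the greedy process in $O(\log n)$ phases. It interpolates between executions one phase at a time and reaches a prescribed number of paid centers with logarithmic surplus.

Section 5 bounds the client budgets of each comparison cluster by averaging its bid inequalities over an explicit distribution of times. This produces the factor $7/3$. Section 6 converts budgets into connection cost without losing a constant fraction of the opening price.

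If the optimum changes little when the budget drops by the surplus, this already suffices. Otherwise a nearby budget has a well-separated optimum, and Section 7 obtains a factor close to $2$ in time single-exponential in the surplus. Section 8 combines the two cases, and Section 9 proves the hardness result.

## 2 Conventions and bounded integral distances

Write $s_+=\max\{s,0\}$. A *center* is a function $x:D\to\mathbb R_{\ge0}$ with
$$|x(p)-x(q)|\le d(p,q)\le x(p)+x(q)\qquad(p,q\in D).$$
These are the classical Katětov functions. Give them the supremum metric, and identify a client $p$ with the *client center* $d(p,\cdot)$. Then $d(p,x)=x(p)$, so triangle inequalities may mix clients and centers. If $x$ is a center, so is $x+s$ for every constant $s\ge0$.

Suppose a function $x\ge0$ on a nonempty set $A\subseteq D$ satisfies only $x(p)+x(q)\ge d(p,q)$ on $A$. Then
$$\bar x(p)=\min_{q\in A}\{x(q)+d(p,q)\}\tag{2.1}$$
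is a center, and $\bar x\le x$ on $A$.

Let $\mathrm{opt}_k$ be the least cost of $k$ centers. Every point of a metric space containing $D$ defines a center, so $\mathrm{opt}_k$ is a lower bound in every ambient space. Conversely, suppose $D\subset\ell_\infty$ and let $x$ be a center. The point with coordinates $y_j=\max_q\{q_j-x(q)\}$ satisfies $\|p-y\|_\infty\le x(p)$ for all $p$. Thus $\mathrm{opt}_k$ equals the continuous optimum in $\ell_\infty$.

We treat two models together.

| Model | Allowed centers | $\rho$ | $b_\sigma(s)$ |
|---|---|---|---|
| free | all centers | $7/3$ | $\big(\min\{s,\,2(s-\sigma)\}\big)_+$ |
| client | client centers | $3$ | $(s-\sigma)_+$ |

In both models, $b_\sigma$ is nondecreasing and $2$-Lipschitz. It vanishes for $s\le\sigma$ and satisfies $b_\sigma(s)\ge s-\sigma$.

The *cost of a partition* of $D$ is obtained by serving each part from its best allowed center. It can be computed by enumeration in the client model and, by (2.1), by linear programming in the free model. It therefore suffices to produce a partition into at most $k$ parts.

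Fix $\delta\le1/300$, the reciprocal of an integer. Constants may depend on $\delta$. An instance is *normalized* if distances between distinct clients lie in $\{1,\dots,\Delta\}$, where $\Delta=8n^2/\delta+1$. Truncating a center at $\Delta$ then gives another center.

A *comparison center* is a center with values in $\{1,\dots,\Delta\}$. Let $P_h$ be the least cost of $h$ comparison centers, and note that $P_h\ge n$. For a comparison center $o$, put $\sigma(o)=\min_po(p)\ge1$.

**Lemma 2.1 (Normalization).** Let $A\le4$. An algorithm that finds partitions into at most $k$ parts of cost at most $AP_k$ on normalized instances yields partitions of cost at most $A(1+\delta)\mathrm{opt}_k$ on rational instances. The overhead is polynomial and the success probability does not decrease.

*Proof.* If there are at most $k$ distinct client locations, the problem is trivial. Otherwise guess the largest distance $M$ between two clients in one optimal cluster, so that $M\le\mathrm{opt}_k\le nM$. Put $u=\delta M/n$ and, for $p\ne q$,
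$$d'(p,q)=\min\{\Delta,\ \lfloor d(p,q)/u\rfloor+1\}.$$
This is a normalized metric. Replace each optimal center $x$ by $\lfloor x/u\rfloor+1$, apply (2.1) for $d'$, and truncate at $\Delta$. This gives
$$P_k\le\mathrm{opt}_k/u+n\le(1+\delta)\mathrm{opt}_k/u\le2n^2/\delta.$$

A partition of cost at most $AP_k<\Delta$ has no capped distance within a part. In the client model it also has none between a part and its center. Uncapped distances satisfy $d\le ud'$, so the original cost of the partition is at most $uAP_k$. Try all values of $M$ and keep the cheapest partition. ∎

From here through Section 8, the instance is normalized and $k<n$.

## 3 Finding a center by minimum cut

For a rational vector $\ell=(\ell_p)_{p\in D}$ of *levels*, define
$$g(x,\ell)=\sum_p\big(\ell_p-x(p)\big)_+,\qquad B(\ell)=\max_o\sum_pb_{\sigma(o)}\big(\ell_p-o(p)\big),$$
where $o$ ranges over comparison centers. We call $g(x,\ell)$ the *gain* of $x$. The algorithm never evaluates $B$.

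**Lemma 3.1 (Oracle).** In either model, one can find in polynomial time an allowed center $x\le\Delta$ with $g(x,\ell)\ge B(\ell)$.

*Proof.* Let $o$ attain $B(\ell)$, put $\sigma=\sigma(o)$, and choose a client $c$ with $o(c)=\sigma$. Then $|o(p)-d(p,c)|\le\sigma$ for every $p$. In the client model, $c$ already has the required gain, so we return the best client.

**The doubled problem.** In the free model, enumerate $c$ and $\sigma$. Maximize
$$\sum_p\big[b_\sigma(\ell_p-u_p)+b_\sigma(\ell_p-v_p)\big]\tag{3.1}$$
over nonnegative integer vectors $u,v$ satisfying
$$|u_p-d(p,c)|\le\sigma,\qquad|v_p-d(p,c)|\le\sigma,\qquad u_p+v_q\ge d(p,q)\quad(p,q\in D).$$

Introduce the Boolean variables $U_{p,s}=[u_p\le s]$ and $V_{p,s}=[v_p\ge s]$. The range constraints fix all but $O(n\Delta)$ of them. The other constraints are exactly the implications
$$U_{p,s}\Rightarrow U_{p,s+1},\qquad V_{p,s}\Rightarrow V_{p,s-1},\qquad U_{p,s}\Rightarrow V_{q,\,d(p,q)-s}.$$
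By telescoping, (3.1) is affine in these variables. This is a maximum-weight closure problem, which one minimum cut solves [15]. For the correct guess, $u=v=o$ is feasible, so the maximum is at least $2B(\ell)$.

**Averaging.** The vector $x=(u+v)/2$ satisfies $x(p)+x(q)\ge d(p,q)$. We claim that
$$b_\sigma(s)+b_\sigma(s')\le(s+s')_+\qquad\text{whenever }|s-s'|\le2\sigma.$$
If both arguments are nonnegative, use $b_\sigma(s)\le s$. If, say, $s'<0$, the left side is at most $(2s-2\sigma)_+\le(s+s')_+$.

Apply the claim with $s=\ell_p-u_p$ and $s'=\ell_p-v_p$, and sum over $p$. This gives $2g(x,\ell)\ge2B(\ell)$. Applying (2.1) and truncating at $\Delta$ can only increase the gain. Return the best center over all guesses. ∎

## 4 Logarithmic surplus with an approximate oracle

### 4.1 Executions

Put $K=1+\delta^4$ and $t_i=K^i$. Let $N=O(\log n)$ be the least integer with $t_N>n\Delta/\delta+4$. For a set $S$ of centers and a time $t$, define
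$$\ell_p(S,t)=\min\{t,\ d(p,S)-\delta t\},\qquad d(p,\varnothing)=\infty.$$
Adding centers can only decrease levels, gains and $B$. Centers are labeled, and coincident centers are counted separately.

An *execution* with price $\lambda$ and error $\xi<\lambda$ consists of lists $L_1,\dots,L_N$ of centers, read in order. Each list consists of *regular* centers followed by at most three *free* centers. Write $S_i=L_1\cup\dots\cup L_i$ and $S_0=\varnothing$. We require the following.

1. Each regular center in $L_i$ has gain greater than $\lambda-\xi$ at time $t_i$, relative to all centers that precede it.
2. $B(\ell(S_i,t_i))\le\lambda+\xi$ for every $i$.

Every center that we use has the form $x+s$, where $x$ is an oracle output and $s\ge0$. The *size* of an execution is its number of centers.

To *complete a phase greedily*, call the oracle repeatedly and append its output as long as the gain exceeds $\lambda$. By Lemma 3.1, this ends with $B\le\lambda$.

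A client that contributes to a gain has level in $(0,t]$, and opening that center lowers its level by more than $\delta t$. Hence any list with positive successive gains has at most $n/\delta$ entries in one phase. In particular, greedy completion takes polynomial time.

### 4.2 Connecting two lists in one phase

Fix the earlier centers $S$, the time $t$, and $\lambda>\xi\ge0$. Call a list *paid* if all its entries satisfy condition 1. Call a set $T$ *saturating* if $B(\ell(S\cup T,t))\le\lambda+\xi$. Sublists of paid lists are paid, and supersets of saturating sets are saturating.

**Lemma 4.1 (Reconfiguration).** Let $L,L'$ be paid saturating lists. In polynomial time one can connect them by a sequence of saturating sets in which consecutive sets differ by at most one center. Each set consists of a paid list and at most two further centers.

*Proof.* Write $L'=(y_1,y_2,\dots)$. We maintain a paid saturating list $(y_1,\dots,y_j,R)$, starting with $j=0$ and $R=L$.

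To advance $j$, first add $y_{j+1}$ as a free center. Call an entry of $R$ *weak* if its gain is at most $\lambda-\xi$ relative to $S$, the centers $y_1,\dots,y_{j+1}$, and its predecessors in $R$. While there is a weak entry $x$, do the following.

1. Remove $x$ from $R$, but keep it as a second free center.
2. Complete $S\cup\{y_1,\dots,y_{j+1}\}\cup R$ greedily, ignoring $x$. Append the new centers to $R$ one at a time.
3. Discard $x$.

The current set only grows before the third step, and the completion makes it saturating without $x$. The list $(y_1,\dots,y_j,R)$ remains paid. No new entry is weak, and deletions create no weak entries. The loop therefore has at most $n/\delta$ rounds. When it ends, $(y_1,\dots,y_{j+1},R)$ is paid and saturating.

Once all of $L'$ has been inserted, delete the entries of $R$ one at a time. Every resulting list is paid and contains $L'$, so it is saturating. ∎

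### 4.3 Reaching a prescribed number of centers

**Proposition 4.2 (Surplus construction).** For $1\le h\le n$, one can compute in polynomial time an execution of size at most $h+4N$, with price $\lambda\in[\delta,\,n\Delta/\delta+1]$, of one of the following forms:

- it has at least $h$ regular centers and error at most $\delta/2$;
- it has price $\delta$ and error zero.

*Proof.* Put $H=h+4N$ and $\eta=\delta/(4n(N+1))$. Run all phases greedily at the prices $\delta,\delta+\eta,\dots$, up to the first price that is at least $n\Delta/\delta$.

At the last price, a first opening requires $nt>\lambda$ and hence $\delta t>\Delta$. All levels are negative afterwards, so that execution has size at most one. If the execution at price $\delta$ has size at most $H$, return it. Otherwise two adjacent prices give sizes at most $H$ and greater than $H$. Regard both executions as having one of these prices and error $\eta$.

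We maintain the following invariant for $i=0,\dots,N$. There are executions $E,E'$ with a common price and error $2n\eta(i+1)$. They agree in the first $i$ phases, have no free centers in later phases, and satisfy
$$|E|\le H,\qquad|E'|\ge H-i.$$

**Refining the path.** Apply Lemma 4.1 to the two lists of phase $i+1$. Between any two consecutive sets $T$ and $T\cup\{x\}$, insert the sets $T\cup\{x+s\}$. Here $s$ runs through the multiples of $\eta$ between a value at least $2t_N$ and zero, and $x+s$ is free. At the largest offset, this center affects no level in any phase.

We obtain polynomially many saturating sets $T_0,\dots,T_J$, each with at most three free centers. Repeat a set if necessary so that $J\ge1$. Replacing $T_{j+1}$ by $T_j$ changes the size by at most one. It changes every later level by at most $\eta$, whatever centers are added later.

**Choosing a common phase.** Extend $T_0$ by the later phases of $E$, extend $T_J$ by those of $E'$, and extend the other sets greedily. This gives executions $E_0,\dots,E_J$. Let $j<J$ be the largest index with $|E_j|\le H$. Then $|E_{j+1}|\ge H-i$.

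Replace phase $i+1$ of $E_{j+1}$ by that of $E_j$. Its size drops by at most one, and its later gains and values of $B$ change by at most $2n\eta$. These two executions satisfy the invariant for $i+1$.

At $i=N$, the two executions coincide. Their size lies between $H-N$ and $H$, at most $3N$ centers are free, and the error is $\delta/2$. ∎

## 5 The budgets of a comparison cluster

Fix the execution from Proposition 4.2. A client $p$ is *active after phase $i$* if $d(p,S_i)\ge(1+\delta)t_i$, or equivalently if its level equals $t_i$. Every client is active for $i=0$, and an inactive client remains inactive.

No client is active after phase $N$. Indeed, condition 2 for the comparison center $\min\{d(p,\cdot)+1,\Delta\}$ gives $\ell_p\le\lambda+\xi+2<t_N$.

Define the *budget* $\alpha_p$ to be the last time $t_i$ after whose phase $p$ is active. Fix a comparison center $o$ and a nonempty set $C\subseteq D$, and write
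$$d_p=d(p,o),\qquad\sigma=\sigma(o),\qquad T=\max\Big\{4\sigma,\ \sigma+\max_{p\in C}(\alpha_p-d_p)\Big\}.$$
Thus $d_p\ge\sigma$ and $\alpha_p\le T-\sigma+d_p$ for $p\in C$. Define the *credit* of $p$ at time $\tau$ by
$$c_p(\tau)=\begin{cases}b_\sigma(\tau-d_p),&\alpha_p\ge\tau,\\ b_\sigma(T-\sigma-2d_p),&\alpha_p<\tau.\end{cases}$$

**Lemma 5.1 (Total credit).** For $1<\tau\le T$, we have $\sum_{p\in C}c_p(\tau)\le\lambda+\xi$.

*Proof.* If $T=4\sigma$, credits of the second kind vanish. If $T>4\sigma$, some $q\in C$ has $\alpha_q=T-\sigma+d_q\ge T$. In either case we may assume that some budget is at least $\tau$.

Let $t_i$ be the first phase time that is at least $\tau$. Clients with $\alpha_p\ge\tau$ have level $t_i\ge\tau$ after phase $i$. When $T>4\sigma$, we have $d(q,S_i)\ge(1+\delta)\alpha_q\ge\alpha_q+\delta t_i$. Each remaining client of $C$ then has level
$$d(p,S_i)-\delta t_i\ge\alpha_q-d_q-d_p=T-\sigma-d_p.$$
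Now apply condition 2 to $o$. ∎

The next lemma is the numerical part of the argument. Let $b=b_1$ be the function of the free model. Let $Z$ be a random variable with density $1/b(z-1)$ on $[7/3,4)$ and with its remaining mass
$$r=1-\tfrac12\ln3-\ln\tfrac32=0.04522\ldots$$
at $4$. Explicitly, the density is $1/(2z-4)$ below $3$ and $1/(z-1)$ above $3$.

**Lemma 5.2 (Scalar inequality).** For every $w\ge1$,
$$G(w):=3+w-\mathbb E\,b(Z-w)\le\tfrac73w.$$

*Proof.* Put $\phi(w)=G(w)-7w/3$. This function is continuous, and apart from finitely many points,
$$\phi'(w)=-\tfrac43+2\Pr[Z>w+1]-\Pr[Z>w+2].$$
Since $\Pr[Z>3]=1-\frac12\ln3<\frac12$, the derivative is positive on $(1,4/3)$ and negative on $(2,\infty)$. On $(4/3,2)$,
$$\phi'(w)=\tfrac23-\ln\big(3(w-1)\big)-r-\ln\frac3{w+1},\qquad\phi''(w)=-\frac2{w^2-1}\le-\frac23.$$

Integrating over $[5/2,3]$, $[3,7/2]$ and $[7/2,4)$, and adding the atom, gives
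$$\mathbb E\,b(Z-\tfrac32)=\big(\tfrac12-\tfrac12\ln2\big)+\big(1-3\ln\tfrac54\big)+\big(\tfrac12-\tfrac12\ln\tfrac65\big)+\tfrac52r>1.005.$$
Hence $\phi(3/2)<-0.005$. Also $0<\phi'(3/2)<0.04$. The bound on $\phi''$ now gives $\phi\le-0.005+\frac34(0.04)^2<0$ on $[4/3,2]$, which contains the maximum. ∎

**Lemma 5.3 (Cluster inequality).** In either model,
$$\sum_{p\in C}\alpha_p\le\lambda+\xi+\rho\sum_{p\in C}d_p.$$

*Proof.* By Lemma 5.1, it suffices to find a random time $\tau\in(1,T]$ such that $\alpha_p-\mathbb E\,c_p(\tau)\le\rho d_p$ for every $p\in C$.

**The client model.** Take $\tau=T-\sigma$. If $\alpha_p\ge\tau$, then $\alpha_p\le\tau+d_p$ and $c_p\ge\tau-d_p-\sigma$. Otherwise $\alpha_p<\tau$ and $c_p\ge\tau-2d_p-\sigma$. In both cases the difference is at most $2d_p+\sigma\le3d_p$.

**The free model.** Take $\tau=T-4\sigma+\sigma Z$. The desired inequality is homogeneous, so assume $\sigma=1$. Write $T=4+u$ with $u\ge0$, so that $\tau=u+Z$. Abbreviate $d=d_p\ge1$ and $\alpha=\alpha_p$.

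First suppose $\alpha<4+u$. The function $b$ is $2$-Lipschitz and has slope at least one on $[1,\infty)$. The two possible credits therefore satisfy
$$b(u+Z-d)\ge b(Z-1)+u-2(d-1),\qquad b(u+3-2d)\ge u-2(d-1).$$
The choice of density gives $\mathbb E[b(Z-1);\,Z\le\alpha-u]=(\alpha-u-7/3)_+$. Consequently
$$\alpha-\mathbb E\,c_p(\tau)\le\tfrac73+2(d-1)\le\tfrac73d.$$

Now suppose $\alpha\ge4+u$. The credit is always of the first kind, and $\alpha\le3+u+d$. With $w=d-u$, we get
$$\alpha-\mathbb E\,c_p(\tau)\le G(w)+2u.$$
If $w\ge1$, Lemma 5.2 bounds this by $7d/3$. If $w<1$, the slope bound gives $G(w)\le G(1)-2(1-w)$. The expression is then at most $G(1)+2(d-1)\le7d/3$. ∎

## 6 From budgets to connection cost

The budgets are rounded down to phase times, so a client may spend slightly more than its budget. Multiplying all budgets by $K$ would leave an error $(K-1)\lambda h$, which can greatly exceed the optimum. We avoid this error by charging certain centers directly to nearby comparison centers.

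**Proposition 6.1 (Cost with surplus).** For $1\le h\le n$, a deterministic polynomial-time algorithm finds a partition into at most $h+4N$ parts of cost at most $(\rho+14\delta)P_h$.

*Proof.* Use the execution of Proposition 4.2. Let $t(x)$ be the phase time of a center $x$, and let $S_{<x}$ be the set of its predecessors. Client $p$ *pays*
$$\pi_{p,x}=\big(\ell_p(S_{<x},t(x))-d(p,x)\big)_+$$
to $x$, whether $x$ is regular or free. Assign $p$ to the last center to which it pays a positive amount. If it pays nothing, assign it to a nearest center. Return the resulting partition, and write $Y_p$ for the assigned distance.

For the analysis, fix $h$ comparison centers of cost $P_h$ and a nearest assignment to them. Let $d_p$ be the comparison distance of $p$.

**The outlay of a client.** Put $O_p=(1-\delta)Y_p+\sum_x\pi_{p,x}$. After the phase with time $K\alpha_p$, some center is at distance less than $(1+\delta)K\alpha_p$ from $p$. It follows that the level of $p$ never exceeds $K\alpha_p$. It also follows that a client who pays nothing has $O_p\le(1-\delta^2)K\alpha_p\le\alpha_p$.

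Otherwise, let $D_1>D_2>\cdots$ be the distances to the centers that $p$ pays. Payment $j+1$ occurs at a time $t>D_j$, so it is at most
$$D_j-\delta t-D_{j+1}\le(1-\delta)(D_j-D_{j+1}).\tag{6.1}$$
If $\ell$ is the level of $p$ just before its first payment, telescoping gives
$$O_p\le\ell-\delta D_1,\qquad\ell\le K\alpha_p.\tag{6.2}$$

**Dedicated centers.** A center $x$ with $t=t(x)$ is *dedicated to* a comparison center $o$ if
$$d(o,x)\le\delta^2t,\qquad\sigma(o)\le\delta^2t,\qquad d(o,S_{<x})\ge t.$$
At most one center is dedicated to a given $o$. For each dedicated center, choose one such $o$ as its *owner*. Let $q\le h$ be the number of dedicated centers, which equals the number of owners.

Move each dedicated center to its owner in the free model, or to a client nearest its owner in the client model. It moves by at most $2\delta^2t$. Replace every other center $x+s$ by its underlying oracle output $x$. Let $Y'_p$ be the new assigned distances. All centers are now allowed, so the partition costs at most $\sum_pY'_p$. Define
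$$W_p=(1-2\delta)Y'_p+\sum_{x\text{ not dedicated}}\pi_{p,x}.$$

Suppose $p$ is assigned to a dedicated center $x$ with time $t$. If $Y_p\ge t/4$, then $Y'_p\le(1+8\delta^2)Y_p$, so $(1-2\delta)Y'_p\le(1-\delta)Y_p$. If $Y_p<t/4$, all predecessors of $x$ are at distance at least $(3/4-\delta^2)t$ from $p$. Then $\pi_{p,x}\ge t/4$, and half of this payment covers the move. Hence, for every client,
$$W_p\le O_p-\sum_{x\text{ dedicated}}\theta_{p,x}\,\pi_{p,x},\tag{6.3}$$
where $\theta_{p,x}=1/2$ if $p$ is assigned to $x$, and $\theta_{p,x}=1$ otherwise.

**A bound for every client.** We claim that
$$W_p\le\alpha_p+\delta d_p.\tag{6.4}$$
By (6.2) and (6.3), this holds if $O_p\le\alpha_p$ or $d_p\ge\delta^3\alpha_p$. Assume that both conditions fail. Let $x$ be the first center paid by $p$, and put $t=t(x)$. Then (6.2) gives $\ell>\alpha_p$ and $D_1<\delta^3\alpha_p$. In particular,
$$t>\alpha_p,\qquad d(p,S_{<x})>\alpha_p+\delta t.$$

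Either $t\le K\alpha_p$, or $d(p,S_{<x})<(1+\delta)K\alpha_p$. Both alternatives imply $t\le(1+2\delta^3)\alpha_p$. The comparison center $o$ of $p$ therefore satisfies
$$d(o,S_{<x})>(1-\delta^3)\alpha_p+\delta t\ge t.$$
Both $d(o,x)$ and $\sigma(o)$ are less than $2\delta^3\alpha_p\le\delta^2t$. Thus $x$ is dedicated to $o$. The payment $\pi_{p,x}$ is at least $(1-\delta^3)\alpha_p$, and half of it exceeds $(K-1)\alpha_p$. Now (6.2) and (6.3) give $W_p\le\alpha_p$, which proves the claim.

**Clients of an owner.** Let $o$ own $x$, put $t=t(x)$, and let $p$ belong to the cluster of $o$. We show that
$$W_p\le(\rho+6\delta)d_p.\tag{6.5}$$

Suppose first that $d_p\ge(1/2-\delta)t$. If $\alpha_p\ge t$, then $(1+\delta)\alpha_p\le d(p,x)\le d_p+\delta^2\alpha_p$, so $\alpha_p\le d_p$. Otherwise $\alpha_p<t\le(2+5\delta)d_p$. In both cases (6.4) gives (6.5).

Now suppose $d_p<(1/2-\delta)t$. Every predecessor of $x$ is at distance at least $t-d_p$ from $p$. By telescoping, the payments of $p$ to these centers total at most $d_p$. Its level just before $x$ exceeds $t/2>d(p,x)$, so it pays $x$.

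- If this is its last payment, then $W_p\le d_p+Y'_p$. Here $Y'_p=d_p$ in the free model and $Y'_p\le2d_p$ in the client model.
- If it pays a later center, then $d(p,x)>\delta t$. Together with $d(p,x)\le d_p+\delta^2t$, this gives $(1-\delta)d(p,x)\le d_p$. By (6.1) and (6.3), $W_p\le d_p+(1-\delta)d(p,x)\le2d_p$.

This proves (6.5).

**Cancelling the price.** Use (6.5) for the clusters of owners. For the other $h-q$ clusters, use (6.4) and Lemma 5.3. This gives
$$\sum_pW_p\le(h-q)(\lambda+\xi)+(\rho+6\delta)P_h.$$

If the execution has at least $h$ regular centers, at least $h-q$ of them are not dedicated. Each receives total payment at least $\lambda-\xi$. After subtracting these payments, the price term is at most $2\xi h\le\delta h$. In the other case of Proposition 4.2, the price term is at most $\delta h$ already. Since $h\le n\le P_h$,
$$(1-2\delta)\sum_pY'_p\le(\rho+7\delta)P_h.$$
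Dividing by $1-2\delta$ proves the proposition. ∎

## 7 Recovery when deleting a center is expensive

The recovery theorem of [13] compares with available facilities, so applying it to client centers would reintroduce the factor $2(1+2/e)$. We adapt its steps to compare directly with centers that are not available. Write $\operatorname{cost}(C,x)=\sum_{p\in C}d(p,x)$.

**Proposition 7.1 (Recovery).** Let $1\le h\le n$, let $0<\beta\le1$, and put $m=\lceil33/(\delta\beta)\rceil$. Suppose that either $h\le m$, or $h\ge2$ and $P_{h-1}\ge(1+\beta)P_h$. A randomized algorithm running in time $\exp(O(m))\operatorname{poly}(n)$ returns at most $h$ client centers. With probability at least $1-2^{-n}$, their cost is at most $(2+268\delta)P_h$.

*Proof.* Put $P=P_h$. The algorithm tries every integer value up to $n\Delta$ for $P$. Fix optimal comparison centers $o_i$, with clusters $C_i$ of size $n_i$ and cost $Q_i$, and write $d_p$ for the comparison distances.

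Some $h$ clients have cost at most $2P$. Single-swap local search is a $5$-approximation for discrete $k$-median [5], and it terminates in polynomial time on a normalized instance. It gives a set $S^0$ of $h$ clients with cost at most $10P$.

Replace each center of $S^0$ by a client minimizing the cost of its Voronoi cell. Call the resulting list of $h$ centers $S$. Its cost is also at most $10P$.

**Anchoring.** We mark at most $m$ clusters as bad and find, for each other cluster, a center $z_i\in S$ such that
$$\sum_{i\text{ good}}\operatorname{cost}(C_i,z_i)\le2\sum_{i\text{ good}}Q_i+264\delta P.\tag{7.1}$$
If $h\le m$, mark every cluster as bad. Otherwise put $\mathrm{sep}_i=\min_{j\ne i}d(o_i,o_j)$. Deleting $o_i$ and rerouting its clients shows that $n_i\,\mathrm{sep}_i\ge\beta P$.

Put $w_p=d_p+d(p,S^0)$, so that $w(D)\le11P$. First mark all clusters with $w(C_i)>\delta\beta P$. There are at most $11/(\delta\beta)$ of these. Every other $o_i$ has a center $s_i\in S^0$ within distance $\delta\beta P/n_i\le\delta\,\mathrm{sep}_i$.

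The open balls of radius $\mathrm{sep}_i/2$ around the $o_i$ are disjoint. Since $|S^0|=h$, at most $11/(\delta\beta)$ unmarked balls contain a second center of $S^0$. Mark these clusters too. Finally, mark each remaining $i$ for which the cell $A_i$ of $s_i$ has $w(A_i)>\delta\beta P$. At most $m$ clusters have now been marked.

Let $i$ be good, and let $z_i\in S$ be the replacement of $s_i$. Every $p\in A_i\triangle C_i$ has $w_p\ge\mathrm{sep}_i/2$. Indeed, either its local center lies outside the ball, or its comparison center is at distance at least $(1-\delta)\mathrm{sep}_i$ from $s_i$. Hence $|C_i\setminus A_i|\le2\delta n_i$, and $|A_i|\ge n_i/2$. Averaging the triangle inequality over $A_i$ gives
$$d(z_i,s_i)\le2\delta\beta P/|A_i|\le4\delta\,\mathrm{sep}_i.$$

Let $c_i$ be a member of $C_i$ nearest to $o_i$. Then $\operatorname{cost}(C_i,c_i)\le2Q_i$ and $d(c_i,o_i)\le\delta\,\mathrm{sep}_i$, so $d(z_i,c_i)\le6\delta\,\mathrm{sep}_i$. The center $z_i$ is at least as good as $c_i$ on $A_i$. Therefore
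$$\operatorname{cost}(C_i,z_i)\le2Q_i+6\delta\,\mathrm{sep}_i\,|A_i\triangle C_i|\le2Q_i+12\delta\,w(A_i\triangle C_i).$$
Each client lies in at most two of these symmetric differences. Summing proves (7.1).

**Sampling.** Start with $T=S$. Repeat $m$ times: append a client drawn with probability proportional to $d(p,T)$, or an arbitrary client if all these distances vanish. Consider
$$\mathcal E(T)=\sum_{i\text{ bad}}\big(n_i\,d(o_i,T)-(1+\delta)Q_i\big)_+.$$

In a nonempty cluster, at least a $\delta/2$ fraction of the clients have $d_p\le(1+\delta)Q_i/n_i$. Their total distance from $T$ is at least $\delta/2$ times the $i$th term of $\mathcal E(T)$. Drawing one of them makes that term zero.

Thus, while $\mathcal E(T)>\delta P$, each draw eliminates a positive term with probability at least $\delta^2/20$. No term ever increases. With probability at least $(\delta^2/20)^m$, we finish with $\mathcal E(T)\le\delta P$.

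On this event, serve each good cluster from $z_i$ and each bad cluster from the entry of $T$ nearest to $o_i$. This uses at most $h$ of the $h+m$ entries. Hence some set $R$ of exactly $m$ entries satisfies
$$\operatorname{cost}(T\setminus R)\le(2+266\delta)P\le3P.$$

**Removing expensive cells.** Break assignment ties by a fixed order. While some unprotected center has a cell of cost greater than $\delta P/m$, use a fair coin to delete it or protect it.

Consider the run that deletes such a center exactly when it belongs to $R$. The total cost remains at most $3P$, and the cells of protected centers only grow. This run has at most $m$ deletions and $3m/\delta$ protections, so its probability is $\exp(-O(m))$. Let $R'$ be the part of $R$ that survives. Its cells have total cost $I\le\delta P$.

**Removing the remaining centers.** The algorithm knows $|R'|$, since this is the current number of centers minus $h$. Color each surviving center green with probability $1/2$. Delete the $|R'|$ non-green centers $s$ with the smallest values of
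$$|\mathrm{cell}(s)|\cdot d(s,\text{green centers}).$$
The cost increases by at most the sum of the selected values.

With probability at least $4^{-m}$, no member of $R'$ is green and each has a green nearest center in $T\setminus R$. On this event, the increase is at most
$$\sum_{s\in R'}|\mathrm{cell}(s)|\,d(s,T\setminus R)\le\sum_{s\in R'}\sum_{p\in\mathrm{cell}(s)}\big(d(p,s)+d(p,T\setminus R)\big).$$
Clients in the other cells are already served by $T\setminus R$. The final cost is therefore at most $\operatorname{cost}(T\setminus R)+2I\le(2+268\delta)P$.

One trial succeeds with probability $\exp(-O(m))$. This remains true when each weighted draw is implemented with a bounded number of fair bits, at a loss of a factor two per draw. Repeat $n\exp(O(m))$ times and discard infeasible trials. Return the cheapest solution found, keeping $S$ as a fallback. ∎

## 8 The sensitivity dichotomy and the final algorithm

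*Proof of Theorems 1.1 and 1.2.* Put $L=4N$ and $\beta=\delta/(2L)$. Then $m=O(\log n)$, so Proposition 7.1 runs in polynomial time. Run it for every $h\le k$. If $k>L$, also run Proposition 6.1 with $h=k-L$. Every candidate has at most $k$ parts. Return the cheapest one.

If $k\le L$, then $k\le m$, and recovery at $h=k$ gives cost at most $(2+268\delta)P_k$.

If $k>L$ and $P_{k-L}\le(1+\delta)P_k$, the surplus candidate costs at most $(\rho+14\delta)(1+\delta)P_k$.

In the remaining case, $P_{k-L}>(1+\delta)P_k$. Since $(1+\beta)^L\le1+\delta$, some $h\in(k-L,k]$ satisfies $P_{h-1}\ge(1+\beta)P_h$. The largest such $h$ also satisfies $P_h\le(1+\delta)P_k$. Recovery at this $h$ gives cost at most $(2+268\delta)(1+\delta)P_k$.

In each case, at most one randomized call needs to succeed. Apply Lemma 2.1 and choose $\delta$ sufficiently small in terms of $\varepsilon$. In the free model, realize the resulting centers in $\ell_\infty$ as in Section 2. ∎

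## 9 Hardness for centers chosen among the clients

*Proof of Theorem 1.3.* Vertex cover on cubic graphs is NP-hard to approximate within some constant factor greater than one [2]. Let $(V,E)$ be a cubic graph with minimum cover size $\kappa$. Then $|V|\le2\kappa$ and $|E|\le3\kappa$. The reduction tries every value of $\kappa$. Fix an integer $M\ge8$ and put $\eta=1/M$.

**The metric.** The non-client points are the vertices and one hub. For every edge, create $M$ clients, each joined to both endpoints by length $1$. For every vertex, create $M^2$ clients, each joined to that vertex by length $1-2\eta$ and to the hub by length $1-\eta$. Take shortest-path distances and set $k=\kappa+1$.

A minimum cover together with the hub has cost at most
$$U=M|E|+M^2|V|(1-\eta)-M\kappa\le3M^2\kappa.$$

Two distinct clients of the same vertex are at distance $2-4\eta$. Any other two distinct clients are at distance at least $2-2\eta$. Clients without a common neighbor are at distance at least $4(1-2\eta)\ge3$.

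**Extracting a cover.** Consider any $k$ client centers. Let $Y\subseteq V$ and $X\subseteq E$ index the client groups that contain a center. Let $W$ be the set of edges with no endpoint in $Y$ and no endpoint on an edge of $X$. The distance bounds give
$$\begin{aligned}\operatorname{cost}&\ge(2-2\eta)\big(M|E|+M^2|V|\big)-2M|Y|+M|W|-2(\kappa+1)\\&\ge2U+M\big(2(\kappa-|Y|)+|W|\big)-10\kappa.\end{aligned}$$
The term $2(\kappa+1)$ accounts for the centers themselves, which pay nothing. If the cost is at most $(2+M^{-2})U$, then $2(\kappa-|Y|)+|W|\le13\kappa/M$.

Take $Y$, both endpoints of each edge in $X$, and one endpoint of each edge in $W$. This is a vertex cover. Since $|X|+|Y|\le\kappa+1$, its size is at most
$$\kappa+2+(\kappa-|Y|)+|W|\le\kappa+3+2(\kappa-|Y|)+|W|\le(1+13/M)\kappa+3.$$
Instances with bounded $\kappa$ can be solved exactly. For a sufficiently large constant $M$, this contradicts the hardness of vertex cover. Take $\varepsilon_0=M^{-2}$. ∎
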